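# Optimal Design of Line Replaceable Units by a Single Minimum Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grouping the parts of a system into Line Replaceable Units (LRUs) saves disassembly time, but makes each replacement more expensive. Driessen, de Kruijff, Arts and van Houtum model this trade-off as a set partitioning problem whose linear relaxation has an integer optimum. Their relaxation has exponentially many variables and is solved by pricing with a binary program. We prove that, for additive failure rates, a relaxation of polynomial size is already exact. It decides for each pair of parts whether they are replaced together, and it has no transitivity constraints. As a result, an optimal design is found by one minimum cut computation, in strongly polynomial time. For superadditive failure rates we show that the problem is NP-hard, although all optima of the set partitioning relaxation lie in one integral face that does not depend on failure rates or purchase costs. This also closes a gap in the original integrality proof. Finally, we prove for additive rates that optimal LRUs can only merge as downtime becomes more expensive.

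## 1. Introduction

When a part of a capital good fails, the owner loses output until the system runs again. Maintenance organizations shorten this period by exchanging a whole assembly, called a Line Replaceable Unit (LRU), for a spare. A well-chosen assembly comes out after a few connections are opened. However, it takes functioning parts with it, and these must be paid for as well. The LRU design problem asks for the partition of the parts into LRUs that has the lowest cost per time unit.

Early models of this decision start from a bill of materials and select among given candidate units (Thomas, 1986; Parada Puig and Basten, 2015). The work closest to ours is that of Driessen et al. (2023), who allow any set of parts as a LRU and derive its removal cost from the connections and their disassembly order. Their main result, Theorem 4, states that the extreme optimal points of the set partitioning relaxation are integer. That relaxation has one variable for each set of parts. For additive failure rates, which all their computations use, they generate columns by solving binary programs, and they report results for up to 60 parts. They give no bound on the running time, and we know of no polynomial algorithm or polynomial-size exact relaxation in earlier or later work. We use their model and provide both. A comparable development took place in level of repair analysis, where Gutin et al. (2006) gave a polynomial algorithm for a model that had been treated by branch-and-bound.

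A second related stream describes partitions by one variable per pair of elements (Grötschel and Wakabayashi, 1989). Such formulations rely on transitivity constraints, and Sukegawa (2026) studies their redundancy in clique partitioning. In our setting all of them can be omitted. Our proof averages over modifications of a solution around a pivot element, which resembles the pivot method of Ailon et al. (2008) for correlation clustering. There the averaging gives an approximation guarantee, whereas here it gives exactness.

We also draw on the theory of cut functions. Posimodularity, the property that makes our averaging work, was studied by Nagamochi and Ibaraki (1998). Sakashita et al. (2009) show that the minimal deficient sets of certain posimodular systems are subtrees of a tree. Our result for superadditive rates is of the same kind, and uses the cut trees of Gomory and Hu (1961).

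We make five contributions. The first two are our main result.

(i) For additive failure rates, we give a linear program of polynomial size whose extreme optimal points are exactly the optimal LRU designs (Theorems 2 and 3).

(ii) We solve this program by a single minimum cut (Theorem 4). With $n$ parts, $m$ connections and $a$ precedence arcs, the network has $O(n(m+a))$ arcs.

(iii) We strengthen the integrality theorem for the set partitioning relaxation itself. For additive rates it holds for every nonnegative integer right-hand side (Theorem 5). For superadditive rates one fixed integral face contains all optima (Theorem 6). The latter proof does not use Theorem 2 of Driessen et al., which we show to be false for some superadditive rates.

(iv) We show that the problem becomes NP-hard if rates are only superadditive, or if precedence arcs may join connections without a common part (Proposition 7).

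(v) For additive rates, we prove that optimal designs are nested in the cost of downtime (Theorem 8). This explains a trend that Driessen et al. observe numerically.

Section 2 describes the model. Section 3 presents the pairwise formulation and the algorithm, and Section 4 returns to the set partitioning formulation. Section 5 treats the cost of downtime, and Section 6 concludes.

## 2. Model

We begin with a small system that shows the idea behind our formulation, and then state the general model.

### 2.1 An illustrative example

A pump (part 1) is attached to a coupling (part 2), which is attached to a motor (part 3). Opening and closing these two connections costs 6 and 3, respectively. The parts cost 1, 1 and 4, and each fails once per year. Table 1 gives the cost of replacing each set of parts.

| Set | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{2,3\}$ | $\{1,2,3\}$ |
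|---|---|---|---|---|---|---|---|
| Cost | 7 | 10 | 7 | 5 | 14 | 11 | 6 |

*Table 1: Cost of one replacement.*

The best design has the LRUs $\{1,2\}$ and $\{3\}$, and costs $5+5+7=17$ per year. If we could choose a replacement set freely for each failing part, we would pay only $5+5+6=16$. A motor failure would then remove the pump, while a pump failure would leave the motor in place.

Now impose only reciprocity: a failure of $u$ removes $v$ if and only if a failure of $v$ removes $u$. This still admits three plans that are not partitions. For instance, we may link 1 with 2 and 2 with 3, but not 1 with 3, at a cost of $5+6+11=22$. The other two cost 25 and 31. Hence the best reciprocal plan is a partition. Section 3 shows that this is always so.

### 2.2 A generic model

The model and notation are those of Driessen et al. (2023). The connection graph $G=(V,E)$ is connected, with $n=|V|\ge2$ parts and $m=|E|$ connections. Part $v$ has purchase cost $\ell(v)>0$, and breaking connection $e$ costs $w(e)>0$. We write $\ell(Q)=\sum_{v\in Q}\ell(v)$, and likewise for $w$.

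The precedence graph $D=(E,A)$ is acyclic. An arc $(b,e)\in A$ means that $e$ must be broken before $b$, and *every arc joins two connections that share a part*. Let $H(b)$ be the set of connections reachable from $b$ in $D$, including $b$. For $Q\subseteq V$, let $B(Q)$ be the set of connections with exactly one end in $Q$. Removing $Q$ requires breaking $\Gamma(Q)=\bigcup_{b\in B(Q)}H(b)$. We put

$$
f(Q)=w(\Gamma(Q)),\qquad g(Q)=f(Q)+\ell(Q),
$$

so that $g(Q)$ is the cost of one replacement of $Q$.

The failure rate function satisfies $\lambda(\emptyset)=0$ and $\lambda(Q)>0$ for $Q\neq\emptyset$. It is *superadditive*, which means that $\lambda(X)+\lambda(Y)\le\lambda(X\cup Y)$ for disjoint $X,Y$. It is *additive* if $\lambda(Q)=\sum_{v\in Q}\lambda_v$, as is the case for independent exponential lifetimes. A *design* is a partition $S$ of $V$, and the problem LRU Design is to minimize

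$$
\pi(S)=\sum_{Q\in S}\omega(Q),\qquad\text{where }\ \omega(Q)=\lambda(Q)\,g(Q).
$$

Our analysis starts from the fact that $f$ is the cut function of a hypergraph. Let $U_e$ be the set of all ends of connections $b$ with $e\in H(b)$, and let $\mathbf 1_Q$ be the indicator of $Q$.

**Lemma 1.** *For all $Q\subseteq V$,*

$$
f(Q)=\sum_{e\in E}w(e)\Big(\max_{u\in U_e}\mathbf 1_Q(u)-\min_{u\in U_e}\mathbf 1_Q(u)\Big).\tag{1}
$$

*The function $f$ is submodular and symmetric, that is, $f(Q)=f(V\setminus Q)$. Moreover, for all $X,Y\subseteq V$,*

$$
g(X\cap Y)+g(X\cup Y)\le g(X)+g(Y),\tag{2}
$$

$$
g(X\setminus Y)+g(Y\setminus X)\le g(X)+g(Y)-2\ell(X\cap Y).\tag{3}
$$

*Proof.* Fix $e$ and let $E_e=\{b\in E:e\in H(b)\}$. Each $b\in E_e$ has a path to $e$ in $D$. This path stays in $E_e$, and consecutive connections on it share a part. Thus $(U_e,E_e)$ is a connected graph. By definition, $e\in\Gamma(Q)$ if and only if $E_e$ meets $B(Q)$. By connectedness, this happens if and only if $U_e$ meets both $Q$ and $V\setminus Q$. This proves (1) and symmetry.

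The maximum in (1) indicates that $Q$ meets $U_e$, which is a submodular function of $Q$. The minimum indicates that $Q$ contains $U_e$, which is supermodular. So $f$ is submodular, and (2) follows because $\ell$ is additive.

Applying submodularity to $X$ and $V\setminus Y$, and using symmetry, gives $f(X\setminus Y)+f(Y\setminus X)\le f(X)+f(Y)$. Adding $\ell(X\setminus Y)+\ell(Y\setminus X)=\ell(X)+\ell(Y)-2\ell(X\cap Y)$ gives (3). ∎

A function that satisfies (3) with the last term omitted is called *posimodular*.

## 3. Pairwise formulation

Failure rates are additive throughout this section. We first enlarge the set of designs.

**Definition 1.** A *reciprocal plan* is a reflexive and symmetric relation $R\subseteq V\times V$. The replacement set of part $v$ is $N_v=\{u:(v,u)\in R\}$, and the cost of the plan is

$$
F(R)=\sum_{v\in V}\lambda_v\,g(N_v).
$$

A design $S$ corresponds to the plan that relates two parts when they lie in the same LRU, and this plan costs $\pi(S)$. The designs are therefore precisely the transitive plans.

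Our linear program has one variable $y_{uv}=y_{vu}$ for each unordered pair of parts, including the pairs with $u=v$. It also has variables $\alpha_{ve}$ and $\beta_{ve}$ for $v\in V$ and $e\in E$, which represent the maximum and the minimum in (1) for $Q=N_v$. We call it the compact linear program (LPC):

$$
\begin{aligned}
\text{(LPC)}\qquad\min\quad&\sum_{v\in V}\lambda_v\Big(\sum_{e\in E}w(e)(\alpha_{ve}-\beta_{ve})+\sum_{u\in V}\ell(u)\,y_{uv}\Big)\\
\text{s.t.}\quad&\beta_{ve}\le y_{uv}\le\alpha_{ve},&&v\in V,\ e\in E,\ u\in e,\\
&\alpha_{vb}\le\alpha_{ve},\quad\beta_{ve}\le\beta_{vb},&&v\in V,\ (b,e)\in A,\\
&y_{vv}=1,&&v\in V,\\
&0\le y,\alpha,\beta\le1.
\end{aligned}
$$

LPC has $\binom{n+1}{2}+2nm$ variables and $O(n(m+|A|))$ constraints. None of the constraints forces $y$ to describe a partition.

### 3.1 Integrality and polyhedral structure of LPC

We show that the objective enforces the missing constraints. The proof modifies a plan in two ways around each part, and shows that a weighted average of these modifications improves every plan that is not transitive.

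**Theorem 2.** *Every reciprocal plan of minimum cost is transitive. Hence the optimal reciprocal plans are exactly the optimal designs.*

*Proof.* Let $R$ be a reciprocal plan. For $p\in V$, obtain $R_p^-$ from $R$ by deleting all pairs with exactly one member in $N_p$, and let $R_p^+=R\cup(N_p\times N_p)$. Both relations are reflexive and symmetric. The replacement set of a part $v$ in these plans is as follows:

$$
\begin{array}{c|cc}
&R_p^-&R_p^+\\\hline
(p,v)\in R&N_v\cap N_p&N_v\cup N_p\\
(p,v)\notin R&N_v\setminus N_p&N_v
\end{array}
$$

Define

$$
\Delta=\sum_{p\in V}\lambda_p\big[F(R_p^-)+F(R_p^+)-2F(R)\big].\tag{4}
$$

Substituting the replacement sets gives

$$
\begin{aligned}
\Delta={}&\sum_{(p,v)\in R}\lambda_p\lambda_v\big[g(N_v\cap N_p)+g(N_v\cup N_p)-2g(N_v)\big]\\
&+\sum_{(p,v)\notin R}\lambda_p\lambda_v\big[g(N_v\setminus N_p)-g(N_v)\big].
\end{aligned}
$$

Both sums run over ordered pairs. Their index sets and the weights $\lambda_p\lambda_v$ are invariant under exchanging $p$ and $v$. We may therefore average each term with its mirror image:

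$$
\begin{aligned}
\Delta={}&\sum_{(p,v)\in R}\lambda_p\lambda_v\big[g(N_v\cap N_p)+g(N_v\cup N_p)-g(N_v)-g(N_p)\big]\\
&+\frac12\sum_{(p,v)\notin R}\lambda_p\lambda_v\big[g(N_v\setminus N_p)+g(N_p\setminus N_v)-g(N_v)-g(N_p)\big].
\end{aligned}\tag{5}
$$

Applying (2) to the first sum and (3) to the second yields

$$
\Delta\le-\sum_{(p,v)\notin R}\lambda_p\lambda_v\,\ell(N_p\cap N_v).\tag{6}
$$

If $R$ has minimum cost, then $\Delta\ge0$ by (4). All rates and purchase costs are positive, so (6) forces $N_p\cap N_v=\emptyset$ whenever $(p,v)\notin R$. In other words, two parts that are related to a common part are related to each other. Hence $R$ is transitive. ∎

**Example 1.** Take the plan of Section 2.1 that costs 22. Three of its six modifications differ from it: $R_1^-$ costs 17, $R_2^+$ costs 18, and $R_3^-$ costs 29. Thus $\Delta=-5-4+7=-2$, which equals the bound $-2\ell(2)$ in (6). A single modification may raise the cost, but the weighted sum of the changes is negative. ⋄

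Theorem 2 leads to the integrality result for LPC.

**Theorem 3.** *The extreme optimal points of LPC are binary and are in one-to-one correspondence with the optimal designs. In such a point, $y_{uv}=1$ if and only if $u$ and $v$ belong to the same LRU. The optimal value of LPC is $\min_S\pi(S)$.*

*Proof.* Let $z=(y,\alpha,\beta)$ be feasible. For $\theta\in(0,1]$, obtain $z^\theta$ by rounding the coordinates that are at least $\theta$ to 1 and the others to 0. Each constraint is a bound, fixes a variable to 1, or compares two variables. Hence $z^\theta$ is feasible. Since $z=\int_0^1z^\theta\,d\theta$, the point $z$ is a convex combination of binary feasible points. The extreme points of the feasible polytope are thus exactly its binary points.

A binary $y$ with $y_{vv}=1$ for all $v$ is the indicator of a reciprocal plan $R$. Fix such a $y$. Chaining the constraints along paths of $D$ gives

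$$
\alpha_{ve}\ge\max_{u\in U_e}y_{uv},\qquad\beta_{ve}\le\min_{u\in U_e}y_{uv}.
$$

Taking equality everywhere is feasible, because $e\subseteq U_e$ and because $U_b\subseteq U_e$ for $(b,e)\in A$. As $\lambda_vw(e)>0$, this is the unique best choice of $\alpha$ and $\beta$ for the given $y$. By (1), its objective value is $F(R)$.

The binary optimal points therefore correspond one-to-one to the optimal reciprocal plans. By Theorem 2, these are the optimal designs. ∎

**Remark 1.** The argument extends to every submodular and posimodular $g$. An example is $g=f+h$, where the purchase cost $h$ is nondecreasing and submodular. This covers economies of scope and a fixed charge per replacement.

For such $g$, (5) still gives $\Delta\le0$. If $R$ is optimal, it follows from (4) that every $R_p^-$ is optimal. Replace $R$ by some $R_p^-$ for as long as this deletes a pair. At the end no pair of $R$ leaves any set $N_p$, so $R$ is transitive. Furthermore, $F$ is a submodular function of the set of related unordered pairs. One submodular minimization on $\binom n2$ elements therefore solves the problem, and this takes polynomial time (Schrijver, 2003, Chapter 45).

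### 3.2 Solving LPC

LPC is a closure problem, so the construction of Picard (1976) turns it into a cut problem.

**Theorem 4.** *For additive failure rates, an optimal design is obtained from one minimum $s$–$t$ cut in a directed network with $O(nm)$ nodes and $O(n(m+|A|))$ arcs. Consequently, LRU Design can be solved in strongly polynomial time $O(n^2m(m+|A|))$. If all data are integers bounded by a polynomial in $n$, it can be solved deterministically in time $(n(m+|A|))^{1+o(1)}$.*

*Proof.* Create a source $s$, a sink $t$, and one node for each variable of LPC. Add the following arcs:

- an arc of infinite capacity from $z_i$ to $z_j$ for each constraint $z_i\le z_j$ between two variables;
- an arc of infinite capacity from $s$ to each $y_{vv}$;
- an arc of capacity $\lambda_vw(e)$ from $s$ to each $\beta_{ve}$, and one of the same capacity from $\alpha_{ve}$ to $t$;
- an arc from each $y_{uv}$ to $t$, of capacity $\lambda_u\ell(v)+\lambda_v\ell(u)$ if $u\ne v$, and $\lambda_v\ell(v)$ if $u=v$.

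Given a cut, assign the value 1 to the variables on the source side and 0 to the others. The cut has finite capacity if and only if this assignment is feasible for LPC. In that case its capacity equals the objective value plus the constant $\lambda(V)w(E)$. By Theorem 3, a minimum cut gives an optimal design, in which the LRU of $v$ consists of the parts $u$ with $y_{uv}$ on the source side.

The size bounds follow from $n\le m+1$. Infinite capacities may be replaced by one plus the sum of the finite ones. In a network with $N$ nodes and $M$ arcs, a minimum cut can be found in strongly polynomial time $O(NM)$ (Orlin, 2013). For polynomially bounded integer capacities, it can be found deterministically in time $M^{1+o(1)}$ (van den Brand et al., 2023). ∎

The largest test instances of Driessen et al. have $n=60$, $m=240$ and $|A|=360$, and none of these was solved within their limit of 600 seconds. For that size, our network has about 31,000 nodes and 131,000 arcs. We have not run computational experiments.

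## 4. Set partitioning formulation

We now return to the relaxation of Driessen et al. It has a variable $x_Q$ for each nonempty $Q\subseteq V$, and we allow an arbitrary right-hand side $d\ge0$:

$$
\text{LPM}(d)\qquad\min\sum_Q\omega(Q)x_Q\quad\text{s.t.}\quad\sum_{Q\ni v}x_Q=d_v\ \ (v\in V),\qquad x\ge0.
$$

Their program LPM is the case $d=\mathbf 1$. The *support* of $x$ is the family of sets $Q$ with $x_Q>0$.

### 4.1 Additive failure rates

A family of sets is *laminar* if any two of its members are disjoint or nested. Driessen et al. improve fractional solutions by splitting one LRU along another. We combine two such splits with a third exchange.

**Theorem 5.** *For additive failure rates and any $d\ge0$, every optimal solution of $\mathrm{LPM}(d)$ has laminar support. If $d$ is integer, then all extreme optimal points of $\mathrm{LPM}(d)$ are integer.*

*Proof.* Suppose that the support of an optimal $x$ contains sets $X$ and $Y$ for which $I=X\cap Y$, $X'=X\setminus Y$ and $Y'=Y\setminus X$ are all nonempty. Put $a=\lambda(X')$, $b=\lambda(Y')$ and $c=\lambda(I)$.

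We can shift a small weight from $X$ to $X'$ and $I$, from $Y$ to $Y'$ and $I$, or from both $X$ and $Y$ to $X\cup Y$ and $I$. Each shift preserves feasibility. The cost changes per unit of weight are

$$
\begin{aligned}
\delta_1&=\omega(X')+\omega(I)-\omega(X),\\
\delta_2&=\omega(Y')+\omega(I)-\omega(Y),\\
\delta_3&=\omega(X\cup Y)+\omega(I)-\omega(X)-\omega(Y).
\end{aligned}
$$

Expanding $\omega=\lambda g$ and using $(a+c)(b+c)=ab+c(a+b+c)$, we obtain

$$
\begin{aligned}
b\delta_1+a\delta_2+c\delta_3={}&ab\big[g(X')+g(Y')-g(X)-g(Y)\big]\\
&+c(a+b+c)\big[g(I)+g(X\cup Y)-g(X)-g(Y)\big].
\end{aligned}
$$

The first bracket is negative by (3), and the second is nonpositive by (2). So some $\delta_i$ is negative, which contradicts optimality.

An extreme point is the unique solution of the equality constraints restricted to its support. The incidence matrix of a laminar family is totally unimodular (Schrijver, 2003, Section 41.4), so this solution is integer when $d$ is. ∎

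### 4.2 Superadditive failure rates

For general rates we use the following result of Gomory and Hu (1961), in its extension to symmetric submodular functions (Goemans and Ramakrishnan, 1995). Every symmetric submodular function $f$ on $V$ has a *cut tree*. This is a tree $T$ on $V$ such that, for each edge $\{s,t\}$ of $T$, the component containing $s$ after deletion of that edge minimizes $f$ among all sets that contain $s$ and avoid $t$. A cut tree can be computed in polynomial time.

By Lemma 1, our function $f$ has a cut tree $T$, and $T$ can be chosen from $G$, $D$ and $w$ alone. Let $P_T$ be the face of the feasible polytope of LPM on which $x_Q=0$ for every $Q$ that is not connected in $T$.

**Theorem 6.** *The face $P_T$ is an integral polytope. For all superadditive failure rates and all positive purchase costs, it contains every optimal solution of LPM. In particular, all extreme optimal points of LPM are integer.*

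*Proof.* Let $x$ be optimal, and suppose that $x_Q>0$ for a set $Q$ that is not connected in $T$. Then some $t\notin Q$ lies on the tree path between two members of $Q$. Let $C_1,\dots,C_k$ be the components of $T-t$ that meet $Q$, so that $k\ge2$.

The set $C_i\cup Q$ contains the neighbour of $t$ in $C_i$ and avoids $t$. Hence $f(C_i\cup Q)\ge f(C_i)$, and submodularity gives $f(Q\cap C_i)\le f(Q)$. Also $\ell(Q\cap C_i)<\ell(Q)$. Therefore

$$
\sum_{i=1}^k\omega(Q\cap C_i)<g(Q)\sum_{i=1}^k\lambda(Q\cap C_i)\le\omega(Q).
$$

Moving the weight $x_Q$ to the sets $Q\cap C_i$ lowers the cost, a contradiction. Thus $x\in P_T$.

The integrality of such subtree polytopes is classical (see Bárány et al., 1986), and we include the argument. Let $x$ be an extreme point of $P_T$. Root $T$, and let $V_v$ consist of $v$ and its descendants. The *top* of a connected set is its vertex nearest to the root. We claim that if $v$ is the top of a set $Q$ in the support, then $V_v$ can be partitioned into sets of the support.

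We use induction on $|V_v|$. The set $V_v\setminus Q$ is the disjoint union of the sets $V_{v'}$ for which $v'\notin Q$ has its parent $u$ in $Q$. For each such $v'$, the sets that contain both $u$ and $v'$ have total weight at most $1-x_Q<1$. So some set in the support contains $v'$ but not $u$, and its top is $v'$. The induction hypothesis applies to each $V_{v'}$, and the claim follows.

Applying the claim to the root shows that the support contains a partition of $V$. The columns in the support of an extreme point are linearly independent, so $x$ is the indicator of that partition.

Finally, an extreme optimal point of LPM lies in the face $P_T$ and is extreme there. It is therefore integer. ∎

The last statement of Theorem 6 is Theorem 4 of Driessen et al. Their proof rests on the assertion that optimal solutions contain no so-called LRU cycle. Appendix A shows that this assertion can fail for superadditive rates, so Theorem 6 also repairs the proof.

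Integrality alone does not make the problem tractable. The next result, proved in Appendix B, shows that neither of the two structural assumptions behind Theorem 4 can be dropped unless P = NP.

**Proposition 7.** *LRU Design is strongly NP-hard in each of the following cases.*

*(a) The graph $G$ is a star, $A=\emptyset$, and $\lambda$ is a superadditive function given by a quadratic polynomial in $\mathbf 1_Q$ with nonnegative coefficients.*

*(b) The rates are additive, but arcs of $D$ may join connections that have no part in common.*

## 5. Effect of the downtime cost

Driessen et al. model a change in the cost of downtime by multiplying all connection costs by a factor $q>0$. On random instances they find fewer and larger LRUs for larger $q$. Theorem 2 allows us to apply the lattice argument of Topkis (1978), which gives a stronger statement for every instance.

**Theorem 8.** *Let the failure rates be additive and let $0<q<q'$. If $S$ is optimal for the connection costs $qw$ and $S'$ is optimal for $q'w$, then every LRU of $S$ is contained in a LRU of $S'$. Consequently, one chain of at most $n$ successively coarser designs contains an optimal design for every $q>0$.*

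*Proof.* Put $F_w(R)=\sum_v\lambda_vf(N_v)$ and $F_\ell(R)=\sum_v\lambda_v\ell(N_v)$. Let $R$ and $R'$ be the plans of $S$ and $S'$. By Theorem 2, $R$ minimizes $F_w+F_\ell/q$ over all reciprocal plans, and $R'$ minimizes $F_w+F_\ell/q'$. The relations $R\cap R'$ and $R\cup R'$ are reciprocal plans, with replacement sets $N_v\cap N'_v$ and $N_v\cup N'_v$.

Let $\eta=\sum_v\lambda_v\ell(N_v\setminus N_v')$. Comparing $R$ with $R\cap R'$, and $R'$ with $R\cup R'$, gives

$$
\frac\eta q\le F_w(R\cap R')-F_w(R)\le F_w(R')-F_w(R\cup R')\le\frac\eta{q'},
$$

where the middle inequality holds because $f$ is submodular. Since $\eta\ge0$ and $q<q'$, we have $\eta=0$. Hence $N_v\subseteq N_v'$ for every $v$.

Now choose one optimal design for each $q$. These designs form a chain, and distinct members of a chain have different numbers of LRUs. So there are at most $n$ of them. ∎

After the objective is divided by $q$, only the arcs from the nodes $y_{uv}$ to the sink depend on $q$, and their capacities are linear in $1/q$. The whole chain can thus be computed with the parametric maximum flow method of Gallo et al. (1989). A firm that is unsure about its downtime cost has at most $n$ designs to compare.

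## 6. Conclusions

We studied the LRU design model of Driessen et al. (2023). With additive failure rates, the requirement that LRUs form a partition can be weakened to reciprocity without changing the set of optimal solutions. This replaces an exact relaxation of exponential size by one of polynomial size, and column generation by a single minimum cut. It also shows that rising downtime costs only merge LRUs. With superadditive rates the set partitioning relaxation remains exact, because optimal LRUs are subtrees of one cut tree, but the problem is NP-hard. It remains open which non-additive failure models admit a polynomial algorithm.

## Appendix A. An optimal solution with a LRU cycle

Driessen et al. call a cyclic sequence of at least three connected sets $Q_i$ a *LRU cycle* if, for every $i$, neither of $Q_{i-1}\cap Q_i$ and $Q_i\cap Q_{i+1}$ contains the other. Their Theorem 2 asserts that the support of an optimal solution of LPM has no such cycle. For additive rates this follows from our Theorem 5: in a laminar family, both intersections equal $Q_i$ when $Q_i$ is a smallest set of the cycle.

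For a superadditive counterexample, let $G$ be a star with centre $o$ and leaves $1,2,3$. Let $A=\emptyset$, $w\equiv10$ and $\ell\equiv1$. Put $\lambda(Q)=|Q|$ for $Q\ne V$, and $\lambda(V)=13$.

Leaves outside the LRU of $o$ are cheapest as singletons. If that LRU contains $0$, $1$, $2$ or $3$ leaves, the design then costs $64$, $66$, $50$ or $52$, respectively. By Theorem 6, LPM has optimal value 50, so the average of the three optimal designs is optimal for LPM. Its support contains $\{o,1,2\}$, $\{o,2,3\}$ and $\{o,3,1\}$, which form a LRU cycle.

The step that fails is in the proof of their Lemma 5. It uses that three consecutive sets of a shortest cycle have no common part, which need not hold for a cycle of length three.

## Appendix B. Proof of Proposition 7

We reduce from Vertex Cover. Let $J=(W,L)$ be a graph with at least one edge, and let $\tau$ be the minimum size of a vertex cover. In both constructions, $n$ is the number of parts, $Q_0$ denotes the LRU that contains a special part $o$, and all numbers are polynomially bounded.

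*Part (a).* Let $G$ be the star with centre $o$ and leaves $W$. Put $K=6n^2$, $w\equiv K$ and $\ell\equiv1$. Let $L(Q)$ be the set of edges of $J$ with both ends in $Q$, and define

$$
\lambda(Q)=|Q|+(K-1)\mathbf 1_Q(o)+nK^2\,|L(Q)|.
$$

This function is superadditive and has the stated form.

Given a design, let $C=W\setminus Q_0$. If $C$ is not a vertex cover, then $\omega(Q_0)\ge nK^2\ge\tau K^2$. Otherwise, $\omega(Q_0)\ge K\cdot K|C|\ge\tau K^2$.

Conversely, let $C$ be a minimum cover. The design consisting of $V\setminus C$ and the singletons of $C$ costs at most

$$
(K+n)(K\tau+n)+n(K+1)\le\tau K^2+5n^2K<(\tau+1)K^2.
$$

Hence $\tau=\lfloor\min_S\pi(S)/K^2\rfloor$.

*Part (b).* The construction follows the idea behind the hardness of minimum label cut (see Zhang et al., 2011). The parts are $o$, $t$, a part $p_j$ for each $j\in L$, and a part $r_i$ for each $i\in W$. Put $K=3n$. The connections are $\{o,p_j\}$ and $\{p_j,t\}$, each of cost 1, and $e_i=\{t,r_i\}$, of cost $K$.

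For each $j\in L$, name its two ends $j'$ and $j''$. Add a precedence arc from $\{o,p_j\}$ to $e_{j'}$, and one from $\{p_j,t\}$ to $e_{j''}$. Let $\ell(t)=nK$, and let all other purchase costs be 1. Put $\Lambda=w(E)+\ell(V)+1$, so that $g(Q)<\Lambda$ for all $Q$. Let $\lambda_o=\Lambda$, and let all other rates be 1.

Consider any design. If $t\in Q_0$, then $g(Q_0)\ge nK\ge\tau K$. If $t\notin Q_0$, then $B(Q_0)$ contains $\{o,p_j\}$ or $\{p_j,t\}$ for every $j$. In that case $\{i:e_i\in\Gamma(Q_0)\}$ is a vertex cover, and again $g(Q_0)\ge\tau K$. So every design costs at least $\tau\Lambda K$.

Conversely, let $C$ be a minimum cover and take $Q_0=\{o\}\cup\{p_j:j'\notin C\}$. Then $e_i\in\Gamma(Q_0)$ only for $i\in C$, so $g(Q_0)\le\tau K+2n$. The design $\{Q_0,V\setminus Q_0\}$ costs less than

$$
\Lambda(\tau K+2n)+n\Lambda=(\tau+1)\Lambda K.
$$

Hence $\tau=\lfloor\min_S\pi(S)/(\Lambda K)\rfloor$. ∎
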